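\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ds}{\dot{\mathbf{s}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\QT}{\mathbf{Q}^{\mathrm{T}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sch}{\mathfrak{s}}
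\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Boundary data of low-rank signals:\\ choice of the split and uniform stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zvonarev and Golyandina parameterize a time series of length $N$, governed by a generalized linear recurrence relation (GLRR) of order $r$, by $r$ boundary values. These values can be split between the two ends of the series in $r+1$ ways. We ask whether some split is always polynomially conditioned, uniformly in the GLRR, and prove that this is so. For the split that maximizes a normalized Toeplitz determinant, the dependence of the series on its boundary data is dominated entry by entry by polynomial interpolation, up to a factor $1+O(\log N/N)$ that depends only on $N$ and $r$. The corresponding banded Toeplitz matrix has condition number at most $(1+o(1))(2N)^r/r!$. Nothing is assumed about the characteristic roots, and the orders in $N$ are optimal. Choosing the split by the largest coefficient, or by counting roots in the unit disc, gives no uniform bound. The proof rests on a maximum principle for Schur polynomials at complex points.
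\end{abstract}

\tableofcontents

\section{Introduction}

Let $\sS=(s_1,\ldots,s_N)^\T$ be a time series, let $1\le r<N$ and put $n=N-r$. Given a non-zero vector $\ba=(a_1,\ldots,a_{r+1})^\T$, the series is governed by the generalized linear recurrence relation GLRR($\ba$) if
\begin{equation}\label{eq:glrr}
a_1s_i+a_2s_{i+1}+\dots+a_{r+1}s_{i+r}=0,\qquad i=1,\ldots,n.
\end{equation}
We write this system as $\QT(\ba)\sS=\mathbf 0$. Its solutions form an $r$-dimensional space $\cZ(\ba)$. For $N>2r$, the series has rank $r$ if the $(r+1)\times n$ Hankel matrix $(s_{i+j-1})$ has rank $r$; then $\ba$ exists and is unique up to a factor. The real series of rank $r$ form the set $\cD_r$, whose closure is the feasible set in Hankel structured low-rank approximation \cite{UM,ZG}.

Zvonarev and Golyandina \cite{ZG} use as local coordinates on $\cD_r$ the coefficients of the GLRR together with the \emph{boundary data} $\sS_{\cI(\tau)}$, where
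\[
\cI(\tau)=\{1,\ldots,\tau-1\}\cup\{n+\tau,\ldots,N\},\qquad 1\le\tau\le r+1.
\]
The other $n$ values are found from a banded Toeplitz system. The index $\tau$ cannot be fixed in advance, since a decaying exponential has to be specified at the left end and a growing one at the right end. In \cite{ZG}, $\tau$ is the position of the coefficient of largest modulus.

For a fixed $\ba$ and $N\to\infty$, such systems are well studied. If $\tau$ suits the numbers of roots of $g_\ba(z)=\sum_{k=0}^r a_{k+1}z^k$ inside, on and outside the unit circle, the condition number grows at most polynomially \cite{AB}. Otherwise it can grow exponentially \cite{BG}. The constants in these estimates depend on $\ba$, and so do those in the estimate for circulants in \cite[Theorem 4.1]{ZG}. This is a real restriction in signal estimation, where $\ba$ changes at every iteration and the roots may lie within $O(1/N)$ of the circle and of each other. We therefore ask the following question, which we have not found in the literature.
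\begin{quote}
Does every GLRR admit an index $\tau$ for which the boundary data determine the series with an amplification polynomial in $N$, uniformly in $\ba$? How is this index found?
\end{quote}

\textbf{The proposed approach.}
We compare an arbitrary GLRR with the binomial one, $g_\bb(z)=(1+z)^r$, for which recovery from boundary data is polynomial interpolation up to signs. We choose $\tau$ to maximize the modulus of the ratio of the two Toeplitz determinants. Theorem~\ref{th:main} shows that at this index the given GLRR is, entry by entry, no worse than the binomial one, up to a factor tending to $1$ uniformly in $\ba$. This gives the bound $O(N^{r-1})$ for the amplification and $O(N^r)$ for the condition number. No rule can improve these orders (Theorem~\ref{th:sharp}). The extremal example also shows that \cite[Theorem 2.1]{ZG} needs an additional hypothesis, and Proposition~\ref{prop:param} is a corrected and quantitative version of that theorem.

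The main tool is Theorem~\ref{th:minors}, which bounds every minor of a complex banded Toeplitz matrix by its contiguous minors. It is known that these minors are skew Schur polynomials \cite{BD,Al}, and this has been used to bound them through the moduli of the roots \cite{BVZ}. The quadratic identities that we need are also of a known type \cite{Kir,Kl,FK,GPS}. The new step is to use them as mean-value formulas, which yields a maximum principle at arbitrary complex points.

\textbf{Comments on terminology.}
We call $\tau$ the \emph{split}. Stability refers to the conditioning of the problem; rounding errors are not analysed. If arbitrary $r$ positions were allowed in place of $\cI(\tau)$, the maximal-volume principle \cite{GT} would give amplification at most $r$, but the remaining system would not be Toeplitz. Here only $r+1$ of the $\binom Nr$ sets of positions are admitted.

\textbf{Structure of the paper.}
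Section~\ref{sec:param} states the rule and the main theorem. Section~\ref{sec:minors} proves the inequalities for minors and deduces the main theorem. Section~\ref{sec:alg} contains the algorithm, the extremal example and a comparison with the known rules, and Section~\ref{sec:concl} sums up. The appendices contain the facts on Schur polynomials, a continuous-time version and two routine proofs.

\textbf{Main notation.}
Vectors are complex unless stated otherwise, and $a_i=0$ for $i\notin\{1,\ldots,r+1\}$. For a matrix $\mathbf X$, the symbol $|\mathbf X|$ and inequalities are understood entrywise. Asymptotic notation refers to fixed $r$ and $N\to\infty$.\\
$\|\cdot\|_p$ and $\cond_p$ are the induced norm and the condition number, $p\in\{1,2,\infty\}$.\\
$\bA(\ba)=(a_{j-i+1})_{i,j\in\mathbb Z}$; its rows $1,\ldots,n$ and columns $1,\ldots,N$ form $\QT(\ba)$.\\
$D_{\tau,m}(\ba)=\det(a_{\tau+j-i})_{i,j=1}^m$ is a contiguous minor of $\bA(\ba)$; minors of order $0$ equal $1$.\\
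$\bb$ is the vector with $b_{k+1}=\binom rk$, and $d_{\tau,m}=D_{\tau,m}(\bb)$.\\
$\one$ is a vector of ones.\\
$M(\ba)=\prod_i\max(|u_i|,|v_i|)$, where $g_\ba(z)=\prod_{i=1}^r(u_i+v_iz)$, is the Mahler measure. It equals the geometric mean of $|g_\ba|$ on the unit circle, and $\|\ba\|_1\le 2^rM(\ba)$ \cite{Mah}.

\section{Parameterization by boundary data}\label{sec:param}

\subsection{Boundary data and Toeplitz blocks}

The columns of $\QT(\ba)$ with numbers outside $\cI(\tau)$ form the matrix
\[
\bB_\tau(\ba)=(a_{\tau+j-i})_{i,j=1}^n .
\]
Thus the boundary data determine a series from $\cZ(\ba)$ if and only if $D_{\tau,n}(\ba)\ne0$. In this case they can be prescribed arbitrarily, and
\[
\sS=\bG_\tau(\ba)\,\sS_{\cI(\tau)}\qquad\text{for }\sS\in\cZ(\ba).
\]
The rows of the $N\times r$ matrix $\bG_\tau(\ba)$ with numbers in $\cI(\tau)$ form the identity matrix. The other rows form $-\bB_\tau^{-1}(\ba)\,(\QT(\ba))_{:,\cI(\tau)}$. This is the matrix $\bG$ of \cite[Proposition 2.1]{ZG}. We label its columns by $j\in\cI(\tau)$, and the rows of $\bB_\tau^{-1}$ by the positions $t\notin\cI(\tau)$.

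\subsection{The binomial GLRR}

For a set $\cJ$ of $r$ integers and $j\in\cJ$, let $L_j(u)=\prod_{k\in\cJ\setminus\{j\}}\frac{u-k}{j-k}$ be the Lagrange polynomial.

\begin{lemma}\label{lem:binom}
All minors of $\bA(\bb)$ are non-negative, and for $1\le\tau\le r+1$
\begin{equation}\label{eq:d}
d_{\tau,m}=\prod_{i=1}^{\tau-1}\ \prod_{j=1}^{r+1-\tau}\frac{m+i+j-1}{i+j-1}.
\end{equation}
The $(t,j)$ entry of $|\bG_\tau(\bb)|$ is $|L_j(t)|$, with the nodes $\cJ=\cI(\tau)$. The sum of row $t$ of $|\bB_\tau^{-1}(\bb)|$ is $\frac1{r!}\prod_{j\in\cI(\tau)}|t-j|$. Consequently,
\[
\|\bG_\tau(\bb)\|_\infty\le\frac{(2N)^{r-1}}{(r-1)!},\qquad
\|\bB_\tau^{-1}(\bb)\|_\infty\le\binom{N-1}{r}.
\]
\end{lemma}

The proof is in Section~\ref{app:binom}.

\subsection{Choice of the split}

The rule that we propose is
\begin{equation}\label{eq:rule}
\tau\in\argmax_{1\le k\le r+1}\frac{|D_{k,n}(\ba)|}{d_{k,n}}.
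\end{equation}
For $n=1$ it selects the largest of the numbers $|a_k|/b_k$. It is thus a weighted version of the rule from \cite{ZG} that takes the length of the series into account. Put
\[
\gamma=\min\bigl\{2^r,\ (n+1)^{r^2/(2n)}\bigr\}=1+O\Bigl(\frac{\log N}{N}\Bigr).
\]

\begin{theorem}\label{th:main}
Let $N>r\ge1$, let $\ba\in\mathbb C^{r+1}$ be non-zero and let $\tau$ satisfy \eqref{eq:rule}. Then $\bB_\tau(\ba)$ is invertible and
\[
|\bG_\tau(\ba)|\le\gamma^{r}\,|\bG_\tau(\bb)|,\qquad
|\bB_\tau^{-1}(\ba)|\le\frac{\gamma^{r+1}}{M(\ba)}\,|\bB_\tau^{-1}(\bb)|.
\]
\end{theorem}

The theorem is proved in Section~\ref{sec:proofmain}. The case $\ba=\bb$ shows that the powers of $\gamma$ cannot be replaced by a number smaller than $1$.

\begin{corollary}\label{cor:norms}
Under the conditions of Theorem~\ref{th:main},
\[
\|\bG_\tau(\ba)\|_\infty\le\gamma^r\frac{(2N)^{r-1}}{(r-1)!},\qquad
\|\bB_\tau^{-1}(\ba)\|_p\le\frac{\gamma^{r+1}}{M(\ba)}\binom{N-1}{r},\qquad
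\cond_p\bB_\tau(\ba)\le\gamma^{r+1}\frac{(2N)^r}{r!}.
\]
\end{corollary}

\begin{proof}
For $p=\infty$, the first two bounds follow from Lemma~\ref{lem:binom}. Reversing the rows and columns of a Toeplitz matrix transposes it, so $\|\bB_\tau^{-1}\|_1=\|\bB_\tau^{-1}\|_\infty$. For $p=2$, use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. Finally, $\|\bB_\tau(\ba)\|_p\le\|\ba\|_1\le2^rM(\ba)$.
\end{proof}

\subsection{Parameterization and its derivatives}

In \cite{ZG}, a single index both normalizes $\ba$ and splits the boundary data. We use two indices.

\begin{proposition}\label{prop:param}
Let $N>2r$ and let $\sS_0\in\cD_r$ be governed by the GLRR($\ba_0$), where $\ba_0$ is real and its $\sigma$-th entry equals $-1$. Choose $\tau$ by \eqref{eq:rule} for $\ba_0$, and put
\[
\beta=\frac{\gamma^{r+1}}{M(\ba_0)}\binom{N-1}{r},\qquad
\cU=\Bigl\{\ba\in\mathbb R^{r+1}: a_\sigma=-1,\ \|\ba-\ba_0\|_1<\frac1{2\beta}\Bigr\}.
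\]
Then the map $S(\ds,\ba)=\bG_\tau(\ba)\ds$ is defined and smooth on $\mathbb R^r\times\cU$, where it satisfies
\[
\Bigl\|\frac{\partial S}{\partial\ds}\Bigr\|_\infty\le2\gamma^r\frac{(2N)^{r-1}}{(r-1)!},\qquad
\Bigl\|\frac{\partial S}{\partial a_j}\Bigr\|_\infty\le2\beta\,\|S\|_\infty\quad(j\ne\sigma).
\]
Its restriction to the open set $\{(\ds,\ba):S(\ds,\ba)\in\cD_r\}$ is a diffeomorphism onto a neighborhood of $\sS_0$ in $\cD_r$.
\end{proposition}

The proof is in Section~\ref{app:param}.

\section{Minors of a banded Toeplitz matrix}\label{sec:minors}

If $a_1\ne0$, we write $g_\ba(z)=a_1\prod_{i=1}^r(1+x_iz)$ with $\bx\in\mathbb C^r$. In particular, $\bx=\one$ for $\ba=\bb$. Let $\sch_\mu(\bx)$ be the Schur polynomial of a partition $\mu=(\mu_1\ge\dots\ge\mu_r\ge0)$, and let $(m^k)$ be the partition with $k$ parts equal to $m$. For each $m\times m$ minor $P(\ba)$ of $\bA(\ba)$ there are constants $c_\mu\ge0$, depending only on the position of the minor, such that
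\begin{equation}\label{eq:schur}
P(\ba)=a_1^m\sum_{\mu:\ \mu_1\le m}c_\mu\,\sch_\mu(\bx);
\qquad\text{moreover,}\quad D_{\tau,m}(\ba)=a_1^m\,\sch_{(m^{\tau-1})}(\bx).
\end{equation}
These standard facts are recalled in Section~\ref{app:schur}.

\subsection{Contiguous minors}

For a non-zero $\ba$, define
\[
F_m=\max_{1\le\tau\le r+1}\frac{|D_{\tau,m}(\ba)|}{d_{\tau,m}}\quad(m\ge0),\qquad
\rho_m=F_m^{1/m}\quad(m\ge1).
\]

\begin{proposition}\label{prop:convex}
For $m\ge1$ we have $F_m^2\le F_{m-1}F_{m+1}$, \ $0<\rho_m\le\rho_{m+1}$ and $F_{m+1}\le M(\ba)F_m$.
\end{proposition}

\begin{proof}
The Desnanot--Jacobi identity for the determinant $D_{\tau,m+1}$ reads
\begin{equation}\label{eq:dj}
D_{\tau,m}^2=D_{\tau,m-1}D_{\tau,m+1}+D_{\tau-1,m}D_{\tau+1,m},
\end{equation}
where $D_{0,m}=D_{r+2,m}=0$. In terms of Schur polynomials this is Kirillov's identity \cite{Kir}. Take $\tau$ at which $F_m$ is attained. Then
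\[
(d_{\tau,m}^2-d_{\tau-1,m}d_{\tau+1,m})\,F_m^2\le d_{\tau,m-1}d_{\tau,m+1}\,F_{m-1}F_{m+1}.
\]
By \eqref{eq:dj} for $\bb$, the coefficients on the two sides are equal, and by \eqref{eq:d} they are positive. This proves the first inequality. Since $F_0=1$ and $F_1>0$, all $F_m$ are positive and the ratios $F_m/F_{m-1}$ do not decrease. The number $\rho_m$ is the geometric mean of the first $m$ ratios, so it does not decrease either.

The polynomial $\sch_{(m^{\tau-1})}$ has non-negative coefficients and degree at most $m$ in each variable. Hence \eqref{eq:schur} gives $F_m\le M(\ba)^m$ if $a_1\ne0$. The case $a_1=0$ follows by perturbing the vanishing $u_i$ in the definition of $M(\ba)$. If one of the non-decreasing ratios exceeded $M(\ba)$, this bound would fail for large $m$.
\end{proof}

\subsection{Arbitrary minors}

\begin{theorem}\label{th:minors}
Every $m\times m$ minor $P(\ba)$ of $\bA(\ba)$ satisfies
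\[
|P(\ba)|\le\rho_{m+r}^{\,m}\,P(\bb).
\]
\end{theorem}

With $M(\ba)$ in place of $\rho_{m+r}$, this is just the triangle inequality applied to the monomials in \eqref{eq:schur}. The theorem says that the cancellation common to the contiguous minors is shared by all minors.

Two lemmas are needed. We identify a partition $\mu$ with the set $\cJ=\{\mu_i+r-i:1\le i\le r\}$ of $r$ non-negative integers, so that $\mu_1=\max\cJ-r+1$. Put
\[
\chi_\mu=\chi_\cJ=\sch_\mu(\bx)/\sch_\mu(\one).
\]
For $j\in\cJ$ and $u\notin\cJ$, let $\cJ[j\to u]$ be the set $\cJ$ with $j$ replaced by $u$. The first lemma is a Pl\"ucker relation; see \cite{Kl,FK,GPS} for identities of this kind. We prove it in the form that we use.

\begin{lemma}\label{lem:mean}
Let $t\in\cJ$, $t\ge1$ and $t-1\notin\cJ$. Put $\cJ^+=\{j\in\cJ:j+1\notin\cJ\}$. There are weights $w_j>0$ with $\sum_{j\in\cJ^+}w_j=1$ such that, for all $\bx\in\mathbb C^r$,
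\begin{equation}\label{eq:mean}
\chi_\cJ^2=\sum_{j\in\cJ^+}w_j\,\chi_{\cJ[t\to j+1]}\,\chi_{\cJ[j\to t-1]}.
\end{equation}
\end{lemma}

\begin{proof}
Put $w_j=L_t(j+1)L_j(t-1)$. By continuity, we may assume that the $x_i$ are distinct and non-zero and that $\chi_\cJ\ne0$. By \eqref{eq:weyl}, for $\cJ=\{j_1,\ldots,j_r\}$ listed in any order,
\[
\chi_\cJ=c(\bx)\,\frac{\det(x_i^{j_k})_{i,k=1}^r}{\prod_{k<l}(j_l-j_k)},
\]
where $c(\bx)\ne0$ does not depend on $\cJ$. Therefore the span $\mathcal E$ of the functions $u\mapsto x_i^u$ on $\mathbb Z$ has a basis $(\ell_j)_{j\in\cJ}$ with $\ell_j(k)=\delta_{jk}$ for $k\in\cJ$. Cramer's rule gives
\begin{equation}\label{eq:ell}
\ell_j(u)=L_j(u)\,\chi_{\cJ[j\to u]}/\chi_\cJ,\qquad u\ge0,\ u\notin\cJ.
\end{equation}
The function $u\mapsto\ell_t(u+1)$ belongs to $\mathcal E$. Expanding it in this basis and putting $u=t-1$, we get
\[
1=\sum_{j\in\cJ}\ell_t(j+1)\,\ell_j(t-1).
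\]
Here $j+1\ne t$ for all $j$, so the terms with $j+1\in\cJ$ vanish. Substitution of \eqref{eq:ell} yields \eqref{eq:mean}. At $\bx=\one$, identity \eqref{eq:mean} says that $\sum w_j=1$.

It remains to check the signs. For $u\notin\cJ$, the number $L_j(u)$ is non-zero, and it has one negative factor for each element of $\cJ$ strictly between $j$ and $u$. If $j\ge t$, these elements form the set $\cJ\cap(t,j]$ for $L_t(j+1)$ and the set $\cJ\cap[t,j)$ for $L_j(t-1)$. The two sets have equal size. If $j<t$, both sets equal $\cJ\cap(j,t)$, because $j+1\notin\cJ$ and $t-1\notin\cJ$. Hence $w_j>0$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\bx\in\mathbb C^r$, $0<q\le1$ and $\mu_1\le m$. Then
\[
q^{\mu_1}|\chi_\mu|\le\max\Bigl\{1,\ \max_{1\le k\le r}q^{m+k}\,\bigl|\chi_{((m+k)^k)}\bigr|\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $K=m+r$. Let $\mathfrak C$ be the finite family of sets $\cJ$ of $r$ non-negative integers such that
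\[
\cJ\cap[K,\infty)=\{K,\ldots,K+k-1\}\quad\text{for some }0\le k\le r.
\]
The sets with $k=0$ are exactly the partitions with $\mu_1\le m$. Put $\varphi(\cJ)=q^{\max\cJ-r+1}|\chi_\cJ|$ and $\Phi=\max_{\mathfrak C}\varphi$. The set $\{0,\ldots,r-1\}$ shows that $\Phi\ge1$. Among the sets in $\mathfrak C$ with $\varphi=\Phi$, choose a set $\cJ$ with the largest sum of elements.

Suppose that there is $t\in\cJ$ with $1\le t<K$ and $t-1\notin\cJ$. For $j\in\cJ^+$ put
\[
\cJ_j'=\cJ[t\to j+1],\qquad \cJ_j''=\cJ[j\to t-1].
\]
Both sets belong to $\mathfrak C$. Indeed, since $t<K$, the part of $\cJ$ in $[K,\infty)$ either stays the same, or gains the element $K+k$, or loses its largest element. Moreover,
\[
\max\cJ_j'+\max\cJ_j''\le2\max\cJ.
\]
For $j<\max\cJ$ this holds because neither maximum exceeds $\max\cJ$. For $j=\max\cJ$, the first maximum is $j+1$ and the second is at most $j-1$. Since $q\le1$, Lemma~\ref{lem:mean} now gives
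\[
\Phi^2=\varphi(\cJ)^2\le\sum_{j\in\cJ^+}w_j\,\varphi(\cJ_j')\,\varphi(\cJ_j'')\le\Phi^2.
\]
All weights are positive, so $\varphi(\cJ_j')=\Phi$ for every $j\in\cJ^+$. For $j=\max\cJ$, the set $\cJ_j'$ has a larger sum than $\cJ$, which is a contradiction.

Thus there is no such $t$, and $\cJ=\{0,\ldots,r-k-1\}\cup\{K,\ldots,K+k-1\}$. If $k=0$, then $\Phi=1$. If $k\ge1$, this set is the partition $((m+k)^k)$.
\end{proof}

Normalized Schur polynomials have been compared before at non-negative points \cite{Sra}. Lemma~\ref{lem:max} holds at all complex points, where any one of the rectangular polynomials may vanish.

\begin{proof}[Proof of Theorem~\ref{th:minors}]
Both sides are continuous in $\ba$, so we may assume that $a_1\ne0$. Put $\theta=\rho_{m+r}$ and $q=|a_1|/\theta$. Since $D_{1,m+r}(\ba)=a_1^{m+r}$ and $d_{1,m+r}=1$, we have $0<q\le1$. By \eqref{eq:schur} and Proposition~\ref{prop:convex}, for $1\le k\le r$,
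\[
q^{m+k}\bigl|\chi_{((m+k)^k)}\bigr|
=\frac{|D_{k+1,m+k}(\ba)|}{\theta^{m+k}\,d_{k+1,m+k}}
\le\Bigl(\frac{\rho_{m+k}}{\theta}\Bigr)^{m+k}\le1.
\]
Lemma~\ref{lem:max} gives $q^m|\chi_\mu|\le q^{\mu_1}|\chi_\mu|\le1$ whenever $\mu_1\le m$. By \eqref{eq:schur},
\[
|P(\ba)|\le\theta^m\sum_\mu c_\mu\,\sch_\mu(\one)\,q^m|\chi_\mu|\le\theta^mP(\bb).\qedhere
\]
\end{proof}

\begin{remark}
In general, $\rho_{m+r}$ cannot be replaced by $\rho_m$. Let $m=2$ and let $r\to\infty$. Write the six numbers $\sin(k\pi/7)/\sin(\pi/7)$, $k=1,\ldots,6$, twice in a row in the middle of $\ba$, and put zeros elsewhere. Then $|D_{k,2}(\ba)|\le1$ at these twelve positions and $D_{k,2}(\ba)=0$ at the others. Let $\tau$ be the last position of the first copy. Since $d_{k,2}=b_k^2(r+1)/(k(r+2-k))$, we have $F_2\sim1/d_{\tau,2}$. For the minor $P(\ba)=a_\tau a_{\tau+1}-a_{\tau-1}a_{\tau+2}$,
\[
P(\bb)=\frac{b_{\tau+1}d_{\tau,2}+b_{\tau-1}d_{\tau+1,2}}{b_\tau}\sim2d_{\tau,2},
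\qquad\text{while}\quad |P(\ba)|=4\cos^2\frac\pi7-1>2.
\]
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\begin{lemma}\label{lem:mahler}
$M(\ba)\le\gamma\rho_N$.
\end{lemma}

\begin{proof}
The rows of $\QT(\ba)$ are the coefficient vectors of $z^ig_\ba(z)$, $0\le i<n$. Their Gram determinant $\Gamma(\ba)$ is the product of the squared distances from each row to the span of the preceding rows. Each distance is the root mean square of $|fg_\ba|$ on the unit circle for some monic polynomial $f$. It is at least the geometric mean of $|fg_\ba|$, which is at least $M(\ba)$. By the Cauchy--Binet formula and Theorem~\ref{th:minors} with $m=n$,
\[
M(\ba)^{2n}\le\Gamma(\ba)=\sum_P|P(\ba)|^2\le\rho_N^{2n}\sum_PP(\bb)^2=\rho_N^{2n}\,\Gamma(\bb),
\]
where $P$ runs over the $n\times n$ minors of $\QT$.

The Gram matrix for $\bb$ has the entries $\binom{2r}{r+j-i}$. Hadamard's inequality gives $\Gamma(\bb)\le4^{rn}$. Formula \eqref{eq:d}, applied with the order $2r$ and the index $r+1$, gives
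$\Gamma(\bb)=\prod_{i,j=1}^r\frac{n+i+j-1}{i+j-1}\le(n+1)^{r^2}$. Hence $\Gamma(\bb)\le\gamma^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:rule}, Proposition~\ref{prop:convex} and Lemma~\ref{lem:mahler},
\begin{equation}\label{eq:lower}
\frac{|D_{\tau,n}(\ba)|}{d_{\tau,n}}=F_n\ge\frac{F_N}{M(\ba)^r}
=\rho_N^{\,n}\Bigl(\frac{\rho_N}{M(\ba)}\Bigr)^r\ge\gamma^{-r}\rho_N^{\,n}>0.
\end{equation}
So $\bB_\tau(\ba)$ is invertible. The rows of $\bG_\tau$ with numbers in $\cI(\tau)$ are the same for $\ba$ and $\bb$. By Cramer's rule, any other entry is $\pm P/D_{\tau,n}$, where $P$ is an $n\times n$ minor whose position does not depend on $\ba$. Theorem~\ref{th:minors} and \eqref{eq:lower} give
\[
\frac{|P(\ba)|}{|D_{\tau,n}(\ba)|}\le\gamma^r\,\frac{P(\bb)}{d_{\tau,n}},
\]
which is the first inequality. An entry of $\bB_\tau^{-1}$ is $\pm P/D_{\tau,n}$ with a minor $P$ of order $n-1$. Since $\rho_{N-1}\le\rho_N$, the same argument gives
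\[
\frac{|P(\ba)|}{|D_{\tau,n}(\ba)|}\le\frac{\gamma^r}{\rho_N}\,\frac{P(\bb)}{d_{\tau,n}}
\le\frac{\gamma^{r+1}}{M(\ba)}\,\frac{P(\bb)}{d_{\tau,n}}.\qedhere
\]
\end{proof}

\section{Algorithm and comparison with the known rules}\label{sec:alg}

\subsection{Algorithm and computational cost}

Algorithm~\ref{alg:split} implements the rule \eqref{eq:rule}. It does not use the roots of $g_\ba$, and it stays in real arithmetic if $\ba$ is real.

\begin{algorithm}[ht]
\caption{Choice of the split and calculation of $\bG_\tau(\ba)$}\label{alg:split}
\textbf{Input}: a non-zero vector $\ba$ of length $r+1$, and $N>r$.
\begin{algorithmic}[1]
\State For $k=1,\ldots,r+1$, find the banded QR decomposition of $\bB_k(\ba)$, and read off $\log|D_{k,n}(\ba)|$ from the diagonal of the triangular factor.
\State Take $\tau$ that maximizes $\log|D_{\tau,n}(\ba)|-\log d_{\tau,n}$, with $d_{\tau,n}$ given by \eqref{eq:d}.
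\State Solve the $r$ systems $\bB_\tau(\ba)\mathbf X=-(\QT(\ba))_{:,\cI(\tau)}$.
\State \Return $\tau$ and the matrix $\bG_\tau(\ba)$ assembled from $\mathbf X$ and the identity matrix.
\end{algorithmic}
\end{algorithm}

Each decomposition takes $O(Nr^2)$ operations with Givens rotations, and so does step 3. The total is $O(Nr^3)$ with an absolute constant. The determinants are needed only roughly: by \eqref{eq:lower}, if the maximum in \eqref{eq:rule} is attained up to a factor $\eta\ge1$, the bounds of Theorem~\ref{th:main} are multiplied by $\eta$.

\subsection{Example and optimality of the orders}

If $\bB_\tau(\ba)$ is singular, we put $\|\bG_\tau(\ba)\|_\infty=\cond_p\bB_\tau(\ba)=\infty$.

\begin{theorem}\label{th:sharp}
With the supremum taken over either real or complex $\ba\ne\mathbf 0$,
\[
\sup_\ba\min_\tau\|\bG_\tau(\ba)\|_\infty=\Theta(N^{r-1}),\qquad
\sup_\ba\min_\tau\cond_p\bB_\tau(\ba)=\Theta(N^r).
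\]
\end{theorem}

\begin{proof}
The upper bounds are in Corollary~\ref{cor:norms}. For the lower bounds, let $N>2r$ and take
\begin{equation}\label{eq:example}
g_\ba(z)=\prod_{j=1}^r\bigl(z-e^{\mathrm i(2j-r-1)\omega}\bigr),\qquad\omega=\frac{\pi}{N-1}.
\end{equation}
The coefficients are real, and $a_{r+2-k}=(-1)^ra_k$. The roots are distinct and their $(N-1)$-th powers equal $(-1)^{r+1}$. Hence $s_N=(-1)^{r+1}s_1$ for every $\sS\in\cZ(\ba)$. If $2\le\tau\le r$, then $\cI(\tau)$ contains both $1$ and $N$. The boundary data cannot then be prescribed arbitrarily, so $\bB_\tau(\ba)$ is singular.

Time reversal exchanges the two remaining splits, so let $\tau=r+1$. Consider
\[
y_t=\prod_{k=1}^{r-1}\frac{\sin((t-k)\omega)}{\sin((r-k)\omega)}.
\]
Expanding the sines into exponentials shows that this series belongs to $\cZ(\ba)$. Its boundary data are $(0,\ldots,0,1)$. We have $y_t\ge0$ for $r\le t\le N-1$. For large $N$ we also have $y_t\ge(2r\omega)^{1-r}$ for $N/3\le t\le2N/3$. This proves the first lower bound.

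The matrix $\bB_{r+1}(\ba)$ is lower triangular and Toeplitz, with unit diagonal. By \eqref{eq:glrr} and $y_1=\dots=y_{r-1}=0$, the first column of its inverse is $(y_r,\ldots,y_{N-1})^\T$. Therefore
\[
\cond_p\bB_{r+1}(\ba)\ge\|\bB_{r+1}^{-1}(\ba)\|_p\ge\frac{\one^\T\bB_{r+1}^{-1}(\ba)\one}{n}
=\frac1n\sum_{t=r}^{N-1}(N-t)\,y_t\ge cN^r
\]
for large $N$, where $c>0$ depends only on $r$.
\end{proof}

\subsection{The choice of the split in \cite{ZG}}

For $r\ge2$, the polynomial \eqref{eq:example} tends to $(z-1)^r$. For large $N$, its largest coefficient therefore has an index $2\le\tau\le r$, and the rule of \cite[Section 3.2]{ZG} selects a singular block. A small instance is
\[
\ba=(1,-\sqrt2,1)^\T,\qquad\tau=2,\qquad\sS_0=(0,1,\sqrt2,1,0)^\T\in\cD_2.
\]
All non-zero multiples of $\sS_0$ have the same GLRR and the same boundary data $(0,0)$. So the condition $a_\tau\ne0$ in \cite[Theorem 2.1]{ZG} is not sufficient, and $D_{\tau,n}(\ba)\ne0$ has to be added. The proof there uses that every maximal square submatrix of a basis matrix is non-singular, which can fail for non-consecutive rows. The description of the tangent subspace in \cite[Theorem 2.3]{ZG} remains valid, since its proof applies to the parameterization of Proposition~\ref{prop:param}. The variable projection algorithms of \cite{ZG} are not affected either, since they eliminate the boundary data.

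Even when the selected block is non-singular, it can be exponentially ill conditioned. For $g_\ba(z)=(z-\lambda)^2$ with $1/2<\lambda<1$, the largest coefficient has the index $2$. The series $s_t=(t-1)\lambda^{t-2}$ shows that $\|\bG_2(\ba)\|_\infty\ge\lambda^{2-N}/(N-1)$.

\subsection{The choice of the split by counting roots}

If $g_\ba$ has no roots on the unit circle, the classical choice takes $\tau-1$ equal to the number of roots in the unit disc \cite{AB}. This choice admits no uniform bound, even for a fixed length. Let $N$ be odd and let the roots be $1+\varepsilon$ and $\varepsilon-1$, so that $\tau=2$. The series $s_t=(1+\varepsilon)^{t-1}-(\varepsilon-1)^{t-1}$ has $s_1=0$, $s_2=2$ and $s_N\to0$ as $\varepsilon\to0+$. Hence $\|\bG_2(\ba)\|_\infty\to\infty$.

For a fixed $\ba$ without roots on the circle, the rule \eqref{eq:rule} agrees with the classical choice for large $N$. Indeed, by \eqref{eq:schur}, the ratio $D_{\tau,n}(\ba)/d_{\tau,n}$ is a convex combination of the monomials $\prod_iv_i^{k_i}u_i^{n-k_i}$ with $0\le k_i\le n$ and $\sum_ik_i=n(\tau-1)$. Suppose that $\tau-1$ differs from the number of $i$ with $|u_i|<|v_i|$. Then each monomial has modulus at most $(\delta M(\ba))^n$, where
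\[
\delta=\max_i\frac{\min(|u_i|,|v_i|)}{\max(|u_i|,|v_i|)}<1.
\]
On the other hand, \eqref{eq:lower} and Lemma~\ref{lem:mahler} give $F_n\ge\gamma^{-N}M(\ba)^n$, and $\gamma^N$ grows only polynomially. Such a $\tau$ is therefore not selected for large $N$.

\section{Conclusion}\label{sec:concl}

Every GLRR admits a split at which it is dominated entrywise by the binomial GLRR, up to a factor tending to $1$ uniformly in the coefficients. This split is found from $r+1$ banded determinants in time linear in $N$. It provides a parameterization of $\cD_r$ near every point, with explicit bounds on the domain and on the derivatives. The worst-case orders $N^{r-1}$ and $N^r$ are optimal.

The bounds are uniform, and for an individual $\ba$ another split may be better. The factor $\gamma^r$ is close to $1$ when $N$ is large compared with $r^3\log N$. For shorter series it is at most $2^{r^2}$, and we do not know its optimal dependence on $r$.

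\appendix

\section{Additional information}

\subsection{Toeplitz minors and Schur polynomials}\label{app:schur}

We use the following facts from \cite[Chapter I, Sections 3, 5 and 9]{Mac}. For distinct $x_i$,
\begin{equation}\label{eq:weyl}
\sch_\mu(\bx)=\frac{\det(x_i^{\mu_k+r-k})_{i,k=1}^r}{\det(x_i^{r-k})_{i,k=1}^r};
\qquad\text{also,}\quad
\sch_\mu(\one)=\prod_{1\le k<l\le r}\frac{\mu_k-\mu_l+l-k}{l-k}.
\end{equation}
By the tableau formula, $\sch_\mu$ has non-negative coefficients and degree at most $\mu_1$ in each variable. Let $e_k$ be the elementary symmetric polynomials, and let a prime denote the conjugate partition. For partitions $\nu$ and $\kappa$ with at most $m$ parts, the dual Jacobi--Trudi identity states that
\[
\det\bigl(e_{\nu_k-\kappa_l-k+l}(\bx)\bigr)_{k,l=1}^m=\sch_{\nu'/\kappa'}(\bx),
\]
where the skew Schur polynomial on the right is zero unless $\kappa\subset\nu$. By the Littlewood--Richardson rule, it is a combination with non-negative coefficients of the $\sch_\mu$ with $\mu\subset\nu'$. In particular, $\mu_1\le m$.

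Consider the minor of $\bA(\ba)$ with rows $i_1<\dots<i_m$ and columns $j_1<\dots<j_m$. After a common shift, all these indices are positive. Put $\nu_{m+1-k}=j_k-k$ and $\kappa_{m+1-k}=i_k-k$. Since $a_{k+1}=a_1e_k(\bx)$, the minor equals $a_1^m\sch_{\nu'/\kappa'}(\bx)$. For $D_{\tau,m}$ we have $\kappa=0$ and $\nu'=(m^{\tau-1})$. This gives \eqref{eq:schur}.

\subsection{Continuous time}

In the continuous limit the factor $\gamma$ disappears, and the comparison becomes exact.

\begin{corollary}
For every monic complex polynomial $f$ of degree $r$ there is $k\in\{0,\ldots,r\}$ with the following property. If $y\in C^r[0,1]$, $y^{(i)}(0)=0$ for $0\le i<k$ and $y^{(i)}(1)=0$ for $0\le i<r-k$, then
\[
|y(u)|\le\frac{u^k(1-u)^{r-k}}{r!}\,\max_{[0,1]}\bigl|f(d/du)\,y\bigr|,\qquad0\le u\le1.
\]
Equality holds for $f(\zeta)=\zeta^r$ and $y(u)=u^k(1-u)^{r-k}$.
\end{corollary}

\begin{proof}
Let $f(\zeta)=\prod_j(\zeta-\zeta_j)$, $h=1/(N-1)$ and $g_\ba(z)=\prod_j(z-e^{h\zeta_j})$. Then $M(\ba)\ge1$. Some value $\tau=k+1$ satisfies \eqref{eq:rule} for infinitely many $N$, and we consider only these $N$. Put $s_t=y((t-1)h)$. Applying the identity
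\[
y(u+h)-e^{h\zeta}y(u)=\int_0^he^{\zeta(h-v)}(y'-\zeta y)(u+v)\,dv
\]
$r$ times, we get $\|\QT(\ba)\sS\|_\infty\le(1+o(1))\,h^r\max|f(d/du)y|$. For $t\notin\cI(\tau)$,
\[
s_t=\bigl(\bG_\tau(\ba)\sS_{\cI(\tau)}\bigr)_t+\bigl(\bB_\tau^{-1}(\ba)\QT(\ba)\sS\bigr)_t.
\]
The $k$ left boundary values are $O(N^{-k})$, and their Lagrange polynomials are $O(N^{k-1})$ on $[1,N]$. The same holds at the right end, with $r-k$ in place of $k$. By Theorem~\ref{th:main} and Lemma~\ref{lem:binom}, the first term is $O(1/N)$, and the second has modulus at most
$\frac{\gamma^{r+1}}{r!}\,\|\QT(\ba)\sS\|_\infty\prod_{j\in\cI(\tau)}|t-j|$.
It remains to let $N\to\infty$ with $(t-1)h\to u$.
\end{proof}

\section{Proofs of the auxiliary statements}

\subsection{Proof of Lemma~\ref{lem:binom}}\label{app:binom}

\begin{proof}
The non-negativity of the minors and formula \eqref{eq:d} follow from \eqref{eq:schur} and \eqref{eq:weyl} with $\bx=\one$.

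If $s_t=(-1)^tf(t)$, then $(\QT(\bb)\sS)_i=(-1)^{i+r}\Delta^rf(i)$, where $\Delta$ is the forward difference. So $\cZ(\bb)$ corresponds to the polynomials $f$ of degree less than $r$, and the entries of $\bG_\tau(\bb)$ are $(-1)^{t-j}L_j(t)$. If $j$ is the $l$-th smallest node and $1\le t\le N$, then $|L_j(t)|\le N^{r-1}/((l-1)!\,(r-l)!)$. Summation over $l$ gives the bound for $\|\bG_\tau(\bb)\|_\infty$.

Now take $f(t)=\frac1{r!}\prod_{j\in\cI(\tau)}(t-j)$. The series $s_t=(-1)^tf(t)$ has zero boundary data, and $\QT(\bb)\sS$ is an alternating vector of $\pm1$. Hence $\bB_\tau^{-1}(\bb)$ maps this vector to $(s_t)_{t\notin\cI(\tau)}$. The entries of $\bB_\tau^{-1}(\bb)$ have checkerboard signs, because the minors are non-negative. Therefore the sum of row $t$ of $|\bB_\tau^{-1}(\bb)|$ is $|f(t)|$. With $k=\tau-1$, the Vandermonde convolution gives
\[
|f(t)|=\frac{k!\,(r-k)!}{r!}\binom{t-1}{k}\binom{N-t}{r-k}\le\binom{N-1}{r}.\qedhere
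\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:param}}\label{app:param}

\begin{proof}
By Corollary~\ref{cor:norms}, $\|\bB_\tau^{-1}(\ba_0)\|_\infty\le\beta$. For $\ba\in\cU$, the matrices $\bB_\tau(\ba-\ba_0)$ and $\QT(\ba-\ba_0)$ have $\infty$-norm less than $1/(2\beta)$. The Neumann series shows that $\bB_\tau(\ba)$ is invertible and $\|\bB_\tau^{-1}(\ba)\|_\infty\le2\beta$. Hence $S$ is defined and smooth.

Let $\sS=S(\ds,\ba)$. The series $\sS-\bG_\tau(\ba_0)\ds$ has zero boundary data, and $\QT(\ba_0)$ maps it to $\QT(\ba_0-\ba)\sS$. Its norm is therefore at most $\|\sS\|_\infty/2$. It follows that $\|\bG_\tau(\ba)\|_\infty\le2\|\bG_\tau(\ba_0)\|_\infty$, which gives the first bound. Differentiating \eqref{eq:glrr} with respect to $a_j$, we obtain
\[
\QT(\ba)\,\frac{\partial S}{\partial a_j}=-(s_j,\ldots,s_{j+n-1})^\T.
\]
Since $\partial S/\partial a_j$ has zero boundary data, the second bound follows.

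Every series $S(\ds,\ba)$ has rank at most $r$, so the set where the rank equals $r$ is open. For $\sS\in\cD_r$, the left kernel of the Hankel matrix is a line. It is spanned by the vector of signed $r\times r$ minors of any $r$ independent columns. Thus the vector $\ba(\sS)$ normalized by $a_\sigma=-1$ is unique, is defined on an open subset of $\cD_r$, and is locally the restriction of a smooth function on $\mathbb R^N$. The set $\{\sS\in\cD_r:\ba(\sS)\in\cU\}$ is open in $\cD_r$ and contains $\sS_0$. On this set, $\sS\mapsto(\sS_{\cI(\tau)},\ba(\sS))$ is a smooth inverse of $S$.
\end{proof}

\end{document}
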